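# Identification of the link in flexible generalized varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flexible generalized varying coefficient model, every covariate may serve both as a multiplier and as the argument of a coefficient function. This paper asks whether the link of such a model is determined by the mean function. With two covariates it need not be: a change of link can remove an interaction or reverse its direction. Under a nondegeneracy condition, we show that with three or more covariates the link is identified up to location and scale, with exactly one exception. The exception is the generalized partially linear model, whose link is identified up to a quadratic polynomial. Outside this case, and if the condition also holds on the boundary, estimating the mean function is equivalent to estimating the link together with all coefficient functions. Least squares then recovers them all at the one-dimensional rate. The identification proof reduces the problem to a question on algebraic curves.

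## 1. Introduction

Lee, Mammen and Park (2012) introduced a varying coefficient model in which the covariates need not be divided into multipliers and effect modifiers. Let $m(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$ for $\mathbf x\in[0,1]^D$. With continuous covariates and an intercept, the full version of their model is

$$g(m(\mathbf x))=\sum_{k=1}^D\Big\{f_{0k}(x_k)+\sum_{j\ge1,\ j\ne k}x_jf_{jk}(x_k)\Big\}.\tag{1.1}$$

They proved that, for a known link $g$, the normalized functions $f_{jk}$ can be estimated as accurately as $m$. A term $x_jf_{jk}(x_k)$ has a direction: it says that $X_k$ modifies a linear effect of $X_j$. Since the link is usually chosen by convention, one would like to know whether such a finding describes $m$ or only the chosen scale.

In this paper we therefore treat $g$ as unknown. Two examples show what can go wrong. First, take $D=2$, $z_j=1+x_j$ and $m=z_1z_2^a$, with $a>0$ and $a\ne1$. Then

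$$m=z_1\cdot z_2^{a},\qquad m^{1/a}=z_2\cdot z_1^{1/a},\qquad \log m=\log z_1+a\log z_2\tag{1.2}$$

all have the form (1.1). Depending on the link, $X_2$ modifies the effect of $X_1$, or $X_1$ modifies that of $X_2$, or there is no interaction. Second, call a function *partially linear* if, for some $k$, it has the form

$$w(\mathbf x)=f(x_k)+\sum_{j\ne k}b_jx_j.\tag{1.3}$$

Then both $w$ and $w^2$ have the form (1.1), for every $D$.

Our main result is that the second example is the only nondegenerate one once $m$ depends on three covariates. We then extend the norm equivalence of Lee, Mammen and Park (2012) to unknown links.

Earlier work on unknown links treated models in which the covariates have separate roles. For additive models, see Horowitz (2001), Horowitz and Mammen (2007) and Lin et al. (2018). For varying coefficient models with a separate effect modifier, see Kuruwita, Kulasekera and Gallagher (2011), Zhang, Li and Xia (2015) and Lin et al. (2022). The closest results are Proposition 3.1 and Theorem 3.2 of Horowitz and Mammen (2007), which give identification and optimal rates in the additive case.

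In those models identification can be read off from the chain rule. If $u$ and $v=\phi(u)$ are the indices under two links, and subscripts denote partial derivatives, then

$$v_{jk}-\phi'(u)u_{jk}=\phi''(u)u_ju_k.\tag{1.4}$$

The model makes some second derivative of both indices vanish, and this forces $\phi''=0$. In (1.1) no second derivative has to vanish, so a different argument is needed.

The rates of Schmidt-Hieber (2020) for general compositions concern $m$ itself. Saidi and Kuchibhotla (2026) recovered the gradient direction of an unrestricted index, and Kuskova, Zaytsev and Coppedge (2026) studied interaction order on a fixed response scale. These results do not determine the link in (1.1).

## 2. Identification of the link function

Let $\|\cdot\|$ be the Lebesgue $L_2$-norm. Let $\mathcal M$ be the space of right-hand sides of (1.1) with square integrable $f_{jk}$. Putting $x_0=1$, we write its elements as

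$$\alpha_0+\sum_{j\ge1}\alpha_jx_j+\sum_{1\le j<k}\alpha_{jk}x_jx_k+\sum_{k=1}^D\ \sum_{j\ge0,\ j\ne k}x_jf_{jk}(x_k),\qquad \int_0^1 f_{jk}(t)\,dt=\int_0^1 tf_{jk}(t)\,dt=0.\tag{2.1}$$

The polynomial part and the $D$ inner sums are mutually orthogonal. Hence $\mathcal M$ is closed, and its norm is equivalent to $|\boldsymbol\alpha|+\sum\|f_{jk}\|$. This is Lemma 1 of Lee, Mammen and Park (2012) in the present setting.

We assume that $m$ is continuous. A *link* is a continuous, strictly increasing function $g$ on the range of $m$. It is *admissible* if $g(m)\in\mathcal M$. We say that the link is *identified* if any two admissible links are affine functions of each other. Fix an admissible $g$ and put $u=g(m)$. We make the following assumptions.

**(A0)** $\mathbf X$ has a density on $[0,1]^D$ that is bounded away from zero and infinity.

**(A1)** $u$ is twice continuously differentiable on $[0,1]^D$.

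**(A2)** For each $k$ and each $t\in(0,1)$, the restriction of $u$ to the slice $\{x_k=t\}$ has nonzero gradient almost everywhere on that slice.

For real analytic $u$, condition (A2) says only that $m$ is not constant on an interior slice. No smoothness is required of competing links or coefficient functions.

Let $\mathcal G$ be the closed space of all square integrable functions of the form $\phi(u)$, with $\phi$ measurable, and put $\mathcal N=\mathcal G\cap\mathcal M$. The space $\mathcal N$ contains the constants and $\tilde g(m)$ for every admissible $\tilde g$.

**Theorem 1.** *Assume (A1) and (A2), and suppose that $m$ depends on at least three covariates. Then exactly one of the following holds.*

*(i) $\mathcal N=\operatorname{span}\{1,u\}$, and the link is identified.*

*(ii) There is a link $g_0$ such that $w=g_0(m)$ is partially linear. In this case $\mathcal N=\operatorname{span}\{1,w,w^2\}$. The admissible links are exactly the functions $Q\circ g_0$, where $Q$ is a polynomial of degree at most two that is strictly increasing on the range of $w$.*

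In case (i), the set of nonzero $f_{jk}$ in (2.1) is determined by $m$. Thus the presence and the direction of each interaction are properties of the mean function. In case (ii), all interactions can be removed at once by a change of scale.

**Remark 1.** Condition (A2) cannot be dropped. If $u=(x_1-\frac12)(1+x_2+x_3)$, then $|u|\in\mathcal M$, so $2g+|g|$ is admissible. The form of the interactions also matters. With $z_j=1+x_j$, both $(z_1+z_2)z_3$ and its logarithm are sums of bivariate functions. So the theorem fails for unrestricted two-way interactions.

**Remark 2.** Omitting terms from (1.1) replaces $\mathcal M$ by a subspace, which preserves identification. If the submodel excludes all interaction between some two covariates on which $m$ depends, then $Q$ must be affine, and the link is identified in case (ii) as well. If discrete multipliers are added, the theorem can be applied at each of their values.

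## 3. Equivalence of norms and rates of convergence

For estimation we need (A2) on the boundary too.

**(A3)** The condition in (A2) holds for all $t\in[0,1]$.

We fix the location and scale of the link by

$$\int u\,d\mathbf x=0,\qquad \|u\|=1.\tag{3.1}$$

A *competitor with constant $L$* is a pair $(\tilde g,\tilde u)$, where $\tilde u\in\mathcal M$ satisfies (3.1) and $\tilde g:\mathbb R\to\mathbb R$ has all its difference quotients in $[1/L,L]$. Its mean function is $\tilde m=\tilde g^{-1}(\tilde u)$. Using (2.1), we measure its error by

$$\Delta=\|\tilde g(m)-g(m)\|+|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha|+\sum_{j,k}\|\tilde f_{jk}-f_{jk}\|.$$

**Theorem 2.** *Assume (A1) and (A3). There is a constant $c>0$ such that*

$$\operatorname{dist}(h,\mathcal M)\ge c\,\operatorname{dist}(h,\mathcal N)\qquad\text{for all }h\in\mathcal G.\tag{3.2}$$

*If also $\mathcal N=\operatorname{span}\{1,u\}$ and (3.1) holds, there is a constant $C$, depending only on $u$, such that every competitor with constant $L$ satisfies*

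$$(CL)^{-1}\|\tilde m-m\|\le\Delta\le CL\,\|\tilde m-m\|.\tag{3.3}$$

By (3.2), the coefficient functions cannot absorb the error of a wrong link: a fixed fraction of it remains. The equivalence (3.3) is global and involves no derivatives of the $\tilde f_{jk}$. It therefore transfers to the components the rate of any estimator of $m$ that is a competitor with bounded $L$.

We illustrate this with least squares, based on i.i.d. observations $(\mathbf X^i,Y^i)$, $1\le i\le n$. Fix an integer $l\ge2$ and a constant $R$. Let $\Theta$ be the set of competitors with constant $R$ such that

- each $\tilde f_{jk}$ has $C^l$-norm at most $R$;
- $\tilde g^{-1}(0)$ and the first $l$ derivatives of $\tilde g^{-1}$ are bounded by $R$ in absolute value.

Let $(\hat g,\hat u)$ minimize $n^{-1}\sum_i\{Y^i-\tilde m(\mathbf X^i)\}^2$ over $\Theta$, up to $n^{-1}$.

**Corollary 1.** *Assume (A0), (A3) and $(g,u)\in\Theta$. Suppose that $m$ depends on at least three covariates and is not in case (ii) of Theorem 1. Suppose also that $E[\exp(t|Y-m(\mathbf X)|)\mid\mathbf X]$ is bounded for some $t>0$. Then the error of $(\hat g,\hat u)$ satisfies*

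$$\Delta^2=O_p(n^{-2l/(2l+1)}).$$

*The same holds along any sequence of true parameters in $\Theta$ whose mean functions are within $O(n^{-l/(2l+1)})$ of $m$.*

This is the optimal one-dimensional rate [Stone (1982)], which Lee, Mammen and Park (2012) obtained with a known link. The next result shows that identification alone does not yield it.

**Theorem 3.** *Let $m=x_1+x_1^q(x_2+x_3)$ for an integer $q\ge2$, and let $g$ be the affine link for which (3.1) holds. Then (A1) and (A2) hold and the link is identified. Assume (A0), standard normal errors independent of $\mathbf X$, and that $R$ is large. There is a sequence in $\Theta$, with mean functions within $O(n^{-1/2})$ of $m$, such that no estimator satisfies*

$$\Delta^2=o_p\big(n^{-(2l+1)/(2l+4q-3)}\big)$$

*both at $(g,u)$ and along this sequence.*

This rate is slower than that of Corollary 1, and its exponent tends to zero as $q\to\infty$. The cause is the single slice $\{x_1=0\}$, on which $m$ is constant.

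## 4. Extension to two covariates

For $D=2$, define

$$\mathbf b=\big(u_1^2u_2^2,\ \ u_{11}u_2^2+4u_1u_2u_{12}+u_{22}u_1^2,\ \ u_{11}u_{22}+2u_{12}^2+2u_1u_{122}+2u_2u_{112}\big).$$

**Theorem 4.** *Let $D=2$ and $u\in C^4$, and assume (A2). Then $\dim\mathcal N\le4$, with equality in example (1.2). If some level set of $u$ contains three interior points at which $u_1u_2\ne0$ and the vectors $\mathbf b$ are linearly independent, then $\mathcal N=\operatorname{span}\{1,u\}$.*

We do not classify the exceptions for $D=2$. They are more varied than (1.2) suggests. On suitable rectangles, the functions

$$x_1\sqrt{1-x_2^2}+x_2\sqrt{1-x_1^2},\qquad x_1\sqrt{x_2}+1/x_1,\qquad x_1x_2^{1/3}+x_2^{-2/3}$$

keep the form (1.1) under the arcsine, the square and the cube, respectively.

## Appendix: Technical details

### A.1. Preliminaries

A *box* is a product of nonempty open intervals. We write $\mathcal M(B)$ for the functions of the form (1.1) on a box $B$. Identities between measurable functions hold almost everywhere. Subscripts on $u,v,w,\mathbf u,F,\lambda$ and $\mu$ denote partial derivatives.

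Integrating $v\in\mathcal M(B)$ against a suitable affine function of the variables other than $x_k$ recovers $f_{jk}$ up to an affine function. So if $v$ is $C^r$, then so are its coefficient functions. For $v\in C^2$ we use repeatedly that

$$v_{jk}\ (j\ne k)\text{ depends only on }(x_j,x_k),\qquad v_{kk}\text{ is affine in the variables other than }x_k.\tag{A.1}$$

Given $k$, we write $\mathbf x=(x_k,\mathbf x')$ and $B=I\times B'$.

**Lemma 1.** *Suppose that $v$ has the form (1.1) and vanishes on the boxes $I\times B'$ and $I^*\times N'$, where $N'\subset B'$. Then $v$ vanishes on $(I\cup I^*)\times B'$.*

*Proof.* Write $v=\ell(x_k,\mathbf x')+A(\mathbf x')+x_kA^*(\mathbf x')$, with $\ell$ affine in $\mathbf x'$. Two values of $x_k\in I$ show that $A$ and $A^*$ are affine on $B'$. Thus for almost every $x_k\in I^*$, the function $v(x_k,\cdot)$ is affine on $B'$ and zero on $N'$. ∎

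We will extend several properties from a box to $(0,1)^D$ by enlarging one side at a time. Each property passes to increasing unions of boxes. It therefore suffices to extend it across a face $\{a\}\times B'$ with $0<a<1$.

Call a point $\mathbf x^0$ of this face *good* if $u_j(\mathbf x^0)\ne0$ for some $j\ne k$. Good points are dense in the face by (A2). Near a good point, $u$ maps the segments in direction $x_j$ diffeomorphically onto sets containing a fixed interval around $u(\mathbf x^0)$. The segments on one side of the face lie in $B$. This gives the following fact.

**(P)** A function of $u$ that vanishes on $B$ vanishes near each good point. A function of $u$ that is $C^2$ on $B$ is $C^2$ near each good point.

**Lemma 2.** *Assume (A1) and (A2).*

*(a) An element of $\mathcal N$ that vanishes on a box is zero.*

*(b) There is a box on which two partial derivatives of $u$ are nonzero. If $u$ depends on at least three covariates, there is a box on which three are nonzero.*

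*Proof.* Part (a) follows from (P) and Lemma 1.

For (b), take an interior point where, say, $u_1\ne0$. By (A2) on the $x_1$-slice through it, a second derivative, say $u_2$, is nonzero at a nearby point. This gives a box on which $u_1u_2\neq0$.

Suppose that three derivatives are never nonzero together. Then $u_i=0$ on this box for all $i\ge3$. We extend this property to the cube, which shows that $u$ depends only on $(x_1,x_2)$. Since $u_i\in\mathcal M$, Lemma 1 reduces each step to a neighborhood of one point of the face.

First take the directions $k\ge3$. Here $u_1u_2\ne0$ on the face, so the property holds near it. For $k=1$, a good point has $u_2\ne0$, so $u_1u_i=0$ nearby. Then $u_1$ vanishes on the open set where $u_i\ne0$. Hence $\partial_1(u_i^2)=2u_iu_{1i}=0$, and $u_i$ stays zero across the face. The case $k=2$ is the same. ∎

The next lemma uses smoothing by integration, a standard device for functional equations [see Járai (2005)].

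**Lemma 3.** *Let $u\in C^r$ with $r\ge2$, and let $u_1u_2\ne0$ at an interior point $\mathbf x^0$. If $\phi(u)\in\mathcal M$, then $\phi$ has a $C^r$ version near $u(\mathbf x^0)$.*

*Proof.* For almost every value of the remaining variables near those of $\mathbf x^0$, we have, with $(x,y)=(x_1,x_2)$,

$$\phi(u(x,y))=A_0(x)+yA_1(x)+C_0(y)+xC_1(y).$$

Solve $u(x,y)=t$ locally as $y=\eta(x,t)$ and as $x=\xi(y,t)$. Both solutions are $C^r$. Let $\rho$ be a smooth density with small support, and let $R_i'(x)=x^i\rho(x)$. Integrating along the level curve gives, for almost all $t$ near $u(\mathbf x^0)$,

$$\phi(t)=\int\rho(x)\{A_0(x)+\eta(x,t)A_1(x)\}\,dx\pm\sum_{i=0}^1\int\partial_y\{R_i(\xi(y,t))\}\,C_i(y)\,dy.$$

The right-hand side is $C^{r-1}$. Thus $\phi(u)$, and with it $C_0$ and $C_1$, is locally $C^1$. Shrink the support of $\rho$ and integrate the last terms by parts. The boundary terms are constant in $t$, and the resulting expression is $C^r$. ∎

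### A.2. Two lemmas on three covariates

**Lemma 4.** *Let $B\subset\mathbb R^3$ be a box. Suppose that $u$ and $v=\phi(u)$ belong to $\mathcal M(B)$, that $u$ and $\phi$ are $C^2$, and that $\phi''(u)u_1u_2u_3\ne0$ on $B$. Then an arc of the graph of $\phi$ over $u(B)$ lies on a parabola.*

*Proof.* We may shrink $B$ freely. Put $\mathbf u=(u,v)$ and $\lambda=\phi'(u)$. Then $v_j=\lambda u_j$ and $\lambda_j\ne0$. By (1.4), $\mathbf u_{jk}\ne\mathbf 0$ for all $j,k$. Denote the coefficient functions of $u$ and $v$ by $f_{jk}$ and $f^*_{jk}$.

*Step 1: reduction to algebraic functions.* Fix $(x_1,x_2)$ and write $z=x_3$. By (A.1),

$$P(z,t)=(v_{11}-tu_{11})(v_{22}-tu_{22})-(v_{12}-tu_{12})^2$$

is a polynomial in $(z,t)$. By (1.4), it vanishes at $t=\lambda(x_1,x_2,z)$.

Suppose first that $P$ is the zero polynomial for every $(x_1,x_2)$. Unique factorization in $t$ gives $\mathbf u_{11}=\mu\mathbf u_{12}$ and $\mathbf u_{12}=\mu\mathbf u_{22}$. Evaluation at $t=\lambda$ shows that $\mu=u_1/u_2$, and it follows that $\mu_1=\mu_2=0$. By (A.1), both $\mu$ and $1/\mu$ are affine in $z$. So $\mu$ is constant, and $\mathbf u$ is a function of $s=\mu x_1+x_2$ and $z$. Its second derivative in $s$ is $\mathbf u_{22}=\mathbf u_{12}/\mu$, which is affine in $s$ and free of $z$. Hence

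$$\mathbf u=\mathbf c_3s^3+\mathbf c_2s^2+\mathbf c_1(z)s+\mathbf c_0(z).$$

If $\mathbf c_3=\mathbf 0$, the lemma follows by fixing $z$. Otherwise, after an invertible linear change, the two components are

$$es^2+a(z)s+b(z)\qquad\text{and}\qquad s^3+\bar es^2+\bar a(z)s+\bar b(z).$$

Their Jacobian vanishes, so as polynomials in $s$,

$$(2es+a)(\bar a's+\bar b')=(a's+b')(3s^2+2\bar es+\bar a).$$

This gives $a'=0$. Then $\bar a'\ne0$, because $\mathbf u_{23}\ne\mathbf 0$. If $e=0$, we get $b'=0$ and $a=0$, so the first component is constant. This contradicts $\phi''\ne0$. If $e\ne0$, we get $b'\ne0$, and setting $s=-a/(2e)$ shows that $\bar a$ is constant. This is again a contradiction.

We may therefore assume that $P\not\equiv0$ at some $(x_1,x_2)$, and hence at a nearby $(x_1^*,x_2)$. At both points $\lambda$ is an analytic algebraic function of $z$ on a common subinterval. These two functions differ, since $\lambda_1\ne0$.

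Now $u_1-f_{13}(z)$ and $v_1-f_{13}^*(z)$ are affine in $z$. The equation $v_1=\lambda u_1$ shows that $f_{13}^*-\lambda f_{13}$ is algebraic for both choices of $\lambda$. So $f_{13}$ and $f^*_{13}$ are algebraic. The equations $v_2=\lambda u_2$ and then $v_3=\lambda u_3$ give the same for $f_{23},f_{23}^*$ and for the derivatives of $f_{03},f_{03}^*$.

Repeat this with the variables permuted. Either the lemma is proved, or on a smaller box all $f_{jk},f_{jk}^*$ with $j\ge1$, and the derivatives of all $f_{0k},f^*_{0k}$, are analytic and algebraic. We assume the latter.

*Step 2: a map to an algebraic curve.* We use four standard facts [see Griffiths and Harris (1978)].

- A finitely generated field of transcendence degree one over $\mathbb C$ is the function field of a compact Riemann surface.
- A rational map from a smooth projective variety to such a surface is regular outside a set of codimension two.
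- A meromorphic form with no polar divisor is holomorphic.
- A holomorphic 1-form on a product of compact Riemann surfaces is a sum of forms pulled back from the factors.

Together with $x_k$, the algebraic functions of $x_k$ from Step 1 generate the function field of a compact Riemann surface $C_k$. Put $S=C_1\times C_2\times C_3$. We call the fibers of the projections $S\to C_k$ *slices*. By (1.1), $du$ and $dv$ extend to rational 1-forms on $S$ whose poles lie on slices.

The functions $\lambda=v_1/u_1$ and $\psi=u_1/\lambda_1$ are rational on $S$, and $du=\psi\,d\lambda$. Hence $d\psi\wedge d\lambda=0$, so they are algebraically dependent. Let $\Gamma$ be the compact Riemann surface with function field $\mathbb C(\lambda,\psi)$, and let $\pi:S\dashrightarrow\Gamma$ be the induced map. Then

$$du=\pi^*\omega_1,\quad dv=\pi^*\omega_2,\qquad\text{where }\omega_1=\psi\,d\lambda,\quad\omega_2=\lambda\psi\,d\lambda.$$

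Suppose that an irreducible surface $E\subset S$ is mapped to a point $p$. In suitable local coordinates at a general point of $E$, we have $E=\{s=0\}$ and $\pi=s^e$, where $e\ge1$ depends only on $E$. Thus a pole at $p$ pulls back to a pole along $E$, and a zero pulls back to a zero of at least the same order. A simple pole with residue $r$ pulls back to $er\,ds/s$ plus a holomorphic form.

Call $p\in\Gamma$ *special* if every irreducible surface mapped to $p$ is a slice. We claim:

(a) Every pole of $\omega_1$ or $\omega_2$ is special.

(b) If $a\omega_1+b\omega_2$ has a zero of order at least two at $p$, for some $(a,b)\in\mathbb C^2\setminus\{\mathbf 0\}$, then $p$ is special.

Claim (a) follows from the location of the poles of $du$ and $dv$.

For (b), let $F=au+bv$, and suppose that $E$ is mapped to $p$ and is not a slice. At a general point of $E$ the $x_k$ are local coordinates, and $dF$ vanishes to second order. So all $F_j$ and $F_{jk}$ vanish on $E$.

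The surface $E$ projects onto each $C_k$. It also projects onto at least two of the three products $C_j\times C_k$. Indeed, if it does not project onto $C_1\times C_2$, then $E=Z\times C_3$ for a curve $Z$ that projects onto both $C_1$ and $C_2$. So we may assume that $E$ projects onto $C_1\times C_3$ and $C_2\times C_3$.

By (A.1), $F_{13}$ and $F_{23}$ are functions on these two products, so they vanish identically. Then $F_3$ is a function on $C_3$, and it too vanishes identically. This is impossible, since $F_3=(a+b\lambda)u_3$ and $\lambda$ is not constant. This proves (b).

*Step 3: the curve is a parabola.* Suppose first that $\Gamma$ has positive genus, or has two special points. Then it carries a nonzero form $\omega$ with at most simple poles, all at special points. Indeed, take a holomorphic form if the genus is positive. On the sphere, take $dt/t$ in a coordinate that sends two special points to $0$ and $\infty$.

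The form $\pi^*\omega$ has only logarithmic poles, along slices and with constant residues. Let $\eta_k$ be its restriction to a general curve parallel to $C_k$, regarded as a form on $C_k$. Then $\pi^*\omega-\eta_1-\eta_2-\eta_3$ has no polar divisor, so it is holomorphic. Hence $\pi^*\omega$ is a sum of forms pulled back from the factors.

Near the image of a general point of $B$, a primitive of $\omega$ is a local coordinate on $\Gamma$. Therefore

$$\mathbf u=\boldsymbol\gamma\big(h_1(x_1)+h_2(x_2)+h_3(x_3)\big)$$

with holomorphic $\boldsymbol\gamma$ and $h_k$. Here $h_k'\ne0$, because $u_k\ne0$. Since $\mathbf 0=\mathbf u_{123}=\boldsymbol\gamma'''h_1'h_2'h_3'$, the map $\boldsymbol\gamma$ is quadratic.

In the remaining case $\Gamma$ is the sphere and has at most one special point. Choose a coordinate $t$ in which no finite point is special. By (a), $\omega_i=P_i(t)\,dt$ with polynomials $P_1,P_2$. By (b), their Wronskian has no zeros. After a linear change we have $\deg P_1<\deg P_2$, and then the Wronskian has degree $\deg P_1+\deg P_2-1$. So the degrees are $0$ and $1$, and $\mathbf u$ is quadratic in $t$.

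In both cases a real arc of the graph, which is not a line segment, lies on a complex parabola. This irreducible conic shares infinitely many points with its complex conjugate, so it has a real equation. The quadratic part of that equation has rank one. It is therefore a real parabola. ∎

**Lemma 5.** *Let $B\subset\mathbb R^3$ be a box. Suppose that $w\in C^2$, that $w$ and $w^2$ belong to $\mathcal M(B)$, and that $w_1w_2w_3\ne0$ on $B$. Then $w_{jk}=0$ and $w_{jj}w_{kk}=0$ on $B$ for all $j\ne k$.*

*Proof.* Put $v=w^2$, and let $f_{jk}$ be the coefficient functions of $w$. We have

$$2w_1^3=w_1v_{11}-v_1w_{11}.$$

For fixed $x_1$, the functions $w_1,v_1$ are additive in $(x_2,x_3)$, and $w_{11},v_{11}$ are affine. So $\partial_2^2\partial_3^2$ annihilates the right-hand side. With $A=f_{12}''(x_2)$ and $C=f_{13}''(x_3)$, we obtain

$$w_{12}^2C+w_{13}^2A+w_1AC=0.\tag{A.2}$$

Suppose that $AC\ne0$ on a box. Since $\partial_2w_{12}=A$ and $\partial_3w_{13}=C$, we may shrink it so that $w_{12}w_{13}\ne0$. Then $w_1+w_{12}^2/A+w_{13}^2/C=0$. This shows that $1/A$ is $C^1$, and differentiation in $x_2$ gives $w_{12}(1/A)'=-3$. So $w_{12}$ is free of $x_1$. The same holds for $w_{13}$, and hence for $w_1$. Thus $v_{11}=2w_1^2$. As this is affine in $(x_2,x_3)$, we get $w_{12}w_{13}=0$, a contradiction. So $AC\equiv0$, and (A.2) yields $Aw_{13}\equiv0$.

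Suppose next that $A\ne0$ on a box. There $w_{13}=0$, and $v_{13}=2w_1w_3$ is free of $x_2$. Hence

$$w_1=a(x_1)\kappa(x_2),\qquad w_3=b(x_3)/\kappa(x_2).$$

Since $a\kappa''=A(x_2)\ne0$, the function $a$ is constant. Then $v_{11}=2a^2\kappa^2$, so $\kappa^2$ is affine and nonconstant. In particular $(1/\kappa)''\ne0$. Since $b\,(1/\kappa)''=f_{32}''(x_2)$, the function $b$ is constant too. Then $v_{33}=2b^2/\kappa^2$ is affine, which is impossible.

By symmetry, all $f_{jk}$ with $j\ge1$ are affine. So the mixed derivatives $w_{jk}=c_{jk}$ are constants. The identities $\partial_3v_{12}=0$ and $\partial_k^2v_{jj}=0$ become

$$c_{23}w_1+c_{13}w_2+c_{12}w_3=0,\qquad w_{jj}w_{kk}=-2c_{jk}^2.\tag{A.3}$$

Differentiating the first identity gives $c_{23}w_{11}=-2c_{12}c_{13}$ and $c_{13}w_{22}=-2c_{12}c_{23}$. Multiplying these and using the second identity gives $c_{12}^2c_{13}c_{23}=0$. By symmetry, assume $c_{23}=0$. Then $c_{12}c_{13}=0$, so two of the constants vanish. The first identity in (A.3) makes the third vanish, and the second identity completes the proof. ∎

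### A.3. Proof of Theorem 1

If some link makes $w=g_0(m)$ partially linear, then $1,w,w^2\in\mathcal N$. So the two cases exclude each other. Suppose that (i) fails, and take $\phi(u)\in\mathcal N\setminus\operatorname{span}\{1,u\}$.

By Lemma 2(b), there is a box $B$ on which each $u_k$ is either identically zero or nowhere zero, with at least three of the latter kind. Call these variables active. By Lemma 3 we may assume that $\phi$ is $C^2$ on $u(B)$. By Lemma 2(a) it is not affine there, so we may also assume $\phi''\ne0$.

Fix all but three active variables and apply Lemma 4. After shrinking $B$, we obtain an invertible affine image $(w,v)$ of $(u,\phi(u))$ such that $v=w^2$ on $B$. Both $w$ and $v$ belong to $\mathcal N$. On $B$, the function $u$ is a polynomial in $w$, so $w_k\ne0$ for active $k$. Lemma 5, applied to each triple of active variables, gives the following property.

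**(Q)** On $B$, the function $w$ is $C^2$ and partially linear with at least three nonconstant terms, and $v=w^2$.

We extend (Q) across a face in direction $k$. Write $w=w^0(\mathbf x')+h(x_k)$ on $B=I\times B'$. Choose a good point of the face. If $w^0$ has a nonlinear term, in $x_i$ say, choose the point so that $w^0_{ii}\ne0$ there. By (P), on a box $N=I^*\times N'$ around this point, $w$ is $C^2$ and $v=w^2$.

By (A.1), the second derivatives of $w$ in the variables $\mathbf x'$ are affine in $x_k$. They agree with those of $w^0$ on $N\cap B$, and hence on $N$. At least two variables enter $w$ linearly with nonzero slope on $B$. So one of them is an $x_j$ with $j\ne k$, with slope $b_j$ say.

On $N$, the function $v_{jj}=2w_j^2$ is affine in $x_k$, and it equals $2b_j^2$ on $N\cap B$. By continuity, $w_j=b_j$ on $N$. For $r\notin\{j,k\}$, the function $v_{jr}=2b_jw_r$ is free of $x_k$. Thus $w=w^0+h$ on $N$, for a $C^2$ extension of $h$ to $I\cup I^*$.

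If $w^0$ is nonlinear in $x_i$, then $h$ is affine, because $v_{ii}=2w_i^2+2ww_{ii}$ is affine in $x_k$. In either case $\bar w=w^0+h$ is partially linear on $(I\cup I^*)\times B'$. Lemma 1, applied to $w-\bar w$ and $v-\bar w^2$, extends (Q) to this box.

Hence (Q) holds on $(0,1)^D$, and $u=Q_0(w)$ for a polynomial $Q_0$ of degree one or two. Since $w$ has a nonzero linear term, its law under Lebesgue measure has a density that is positive on the interior of its range. As $w$ is a function of $u$, the polynomial $Q_0$ must be one-to-one on that range. Replacing $w$ by $-w$ if necessary, we see that $g_0=Q_0^{-1}\circ g$ is a link with $g_0(m)=w$.

Finally, let $\chi(w)\in\mathcal N$. On a small box with three active variables, $\chi$ is continuous by Lemma 3. The mixed third difference of $\chi(w)$ in these variables vanishes. Since $w$ is additive, all third differences of $\chi$ vanish on an interval, so $\chi$ is a polynomial of degree at most two there. Lemma 2(a) gives $\chi(w)\in\operatorname{span}\{1,w,w^2\}$. The description of the admissible links follows. ∎

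### A.4. Proof of Theorem 2

We use compactness of conditional expectations, in the spirit of Breiman and Friedman (1985). Let $\Pi$ be the orthogonal projection onto $\mathcal M$. We claim that $\Pi$ is compact on $\mathcal G$. By the orthogonal decomposition (2.1), it suffices to prove compactness of

$$Th(t)=\int h(t,\mathbf x')e(\mathbf x')\,d\mathbf x',\qquad h\in\mathcal G,$$

where $t$ stands for $x_k$ and $e$ is affine.

Let $A_\varepsilon$ be the compact set on which $\mathbf x'\in[\varepsilon,1-\varepsilon]^{D-1}$ and $|\nabla_{\mathbf x'}u|\ge\varepsilon$. Put

$$\delta(\varepsilon)=\sup_{t\in[0,1]}\operatorname{Leb}\{\mathbf x':(t,\mathbf x')\notin A_\varepsilon\}.$$

Then $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. Indeed, if $t_n\to t$ and $\varepsilon_n\to0$, then (A3) shows that, for almost every $\mathbf x'$, we eventually have $(t_n,\mathbf x')\in A_{\varepsilon_n}$. Put $T_\varepsilon h=T(h1_{A_\varepsilon})$. The Cauchy–Schwarz inequality gives $\|T-T_\varepsilon\|^2\le C\delta(\varepsilon)$. So it is enough to treat $T_\varepsilon$.

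Let $h=\phi(u)$ and $\mathbf x^0\in A_\varepsilon$. Choose $j\ne k$ with $u_j(\mathbf x^0)\ne0$. Since $x_j^0$ is interior, there are a relatively open box $W\ni\mathbf x^0$ and an open interval $J\ni u(\mathbf x^0)$ with two properties: $|u_j|$ is bounded below on $W$, and the image under $u$ of every $x_j$-segment of $W$ covers $J$. Changing variables along these segments gives, for every $t$,

$$\int h(t,\mathbf x')^2\,1_{W\cap u^{-1}(J)}(t,\mathbf x')\,d\mathbf x'\le C\int_J\phi^2\le C'\|h\|^2.$$

Finitely many sets $W\cap u^{-1}(J)$ cover $A_\varepsilon$. So the functionals $h\mapsto T_\varepsilon h(t)$ are bounded on $\mathcal G$, uniformly in $t$. If $h_n\to0$ weakly, dominated convergence gives $\|T_\varepsilon h_n\|\to0$. This proves the claim.

If (3.2) failed, there would be unit vectors $h_n\in\mathcal G$, orthogonal to $\mathcal N$, with $\|h_n-\Pi h_n\|\to0$. By compactness a subsequence would converge. Its limit would be a unit vector in $\mathcal N$ orthogonal to $\mathcal N$. This proves (3.2).

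For (3.3), put $h=\tilde g(m)$ and $\varepsilon=L\|\tilde m-m\|$. Then $\|h-\tilde u\|\le\varepsilon$. Let $a+bu$ be the projection of $h$ onto $\mathcal N$. Since $h$ and $u$ are increasing functions of $m$, we have $b=\int hu\ge0$. By (3.2),

$$\|\tilde u-a-bu\|\le(1+c^{-1})\varepsilon.$$

By (3.1), both $|a|$ and $|b-1|$ are at most $(1+c^{-1})\varepsilon$. Hence $\|\tilde u-u\|$ and $\|h-u\|$ are at most $C\varepsilon$. The norm equivalence on $\mathcal M$ gives the upper bound in (3.3). The lower bound follows from $\|\tilde m-m\|\le L\|\tilde u-h\|\le L(\|\tilde u-u\|+\|h-u\|)$. ∎

### A.5. Proof of Corollary 1

We use the standard rate theorem for least squares [see van der Vaart and Wellner (1996), Section 3.4, and van de Geer (2000), Chapter 9]. Suppose that a uniformly bounded class contains the true mean function and has sup-norm $\varepsilon$-entropy $O(\varepsilon^{-1/l})$, with $l>1/2$. If the errors have uniformly subexponential conditional tails, then the least squares estimator has $L_2(P_{\mathbf X})$-error $O_p(n^{-l/(2l+1)})$, uniformly over the class.

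In $\Theta$, the vector $\tilde{\boldsymbol\alpha}$ is bounded by (3.1), so the indices $\tilde u$ are uniformly bounded. On the relevant compact intervals, $\tilde g^{-1}$ and the $\tilde f_{jk}$ lie in univariate $C^l$-balls, which have entropy $O(\varepsilon^{-1/l})$. Since $\tilde g^{-1}$ is Lipschitz, the class of mean functions has the same entropy bound. The first assertion now follows from (A0) and Theorems 1 and 2.

For the second, apply (3.3) at $(g,u)$ both to the estimator and to the true parameter. Then use the triangle inequality and the Lipschitz bound on the links. ∎

### A.6. Proof of Theorem 3

Conditions (A1) and (A2) are immediate. A partially linear function that depends on three variables is not constant on any slice. Since $m=0$ on $\{x_1=0\}$, case (i) of Theorem 1 holds.

Let $\chi\ne0$ be smooth with support in $[1,2]$, and put $\phi_h(t)=h^l\chi(t/h)$. For small $h$, define

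$$g_h(t)=t+\phi_h(t),\qquad u^h=m+\phi_h(x_1)+(x_2+x_3)x_1^q\phi_h'(x_1),\qquad m^h=g_h^{-1}(u^h).$$

After the normalization (3.1), these pairs lie in $\Theta$ for large $R$. We have

$$g_h(m)-u^h=\phi_h(m)-\phi_h(x_1)-(m-x_1)\phi_h'(x_1).$$

This vanishes for $x_1>2h$, and by Taylor's formula it is $O(h^{l-2+2q})$ elsewhere. So $\|m^h-m\|^2=O(h^{2l+4q-3})$.

On the other hand, $u^h-m$ has norm of exact order $h^{l+1/2}$ and is supported on a set of measure $O(h)$. Its distance from $\operatorname{span}\{1,m\}$ is therefore of the same order. So the two normalized indices are at least a constant times $h^{l+1/2}$ apart.

Take $h=n^{-1/(2l+4q-3)}$. The Kullback–Leibler divergence between the two sample distributions is then bounded, so no consistent test separates them. An estimator with $\Delta=o_p(h^{l+1/2})$ under both would provide such a test. ∎

### A.7. Proof of Theorem 4

Let $\phi(u)\in\mathcal N$. Where $u_1u_2\ne0$, Lemma 3 allows us to expand $\partial_1^2\partial_2^2\phi(u)=0$. Since $u_{1122}=0$, the result is

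$$\mathbf b\cdot\big(\phi''''(u),\phi'''(u),\phi''(u)\big)=0.$$

Along a short segment in direction $x_1$, this is a nonsingular linear differential equation of order four for $\phi$. By Lemma 2(a), an element of $\mathcal N$ is determined by $\phi$ on the corresponding interval. So $\dim\mathcal N\le4$. In (1.2), the functions $1,m,m^{1/a},\log m$ are linearly independent, which gives equality.

The condition on three points persists at nearby levels. It forces $\phi''=0$ on an interval, and Lemma 2(a) gives $\phi(u)\in\operatorname{span}\{1,u\}$. ∎
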